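\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ep}{\varepsilon}
\newcommand{\assm}[1]{\medskip\noindent\textbf{Assumption #1}.}
\newcommand{\stp}[2]{\medskip\noindent\textbf{Step #1.} \emph{#2}\par\smallskip}

\title{When the Hamilton--Jacobi--Bellman Equation of a Stochastic Growth Model Needs No Boundary Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study concave growth models with $n$ capital goods, driven by an exogenous Feller process on a compact space. The data satisfy monotonicity, growth and continuity assumptions, but may be non-smooth and unbounded. We prove that, under an Inada condition on production, every continuous viscosity solution to the Hamilton--Jacobi--Bellman equation that is increasing and concave in capital automatically satisfies the state-constraint boundary condition. The value function is therefore the only such solution that obeys a growth condition at infinity. For one-good models of Ramsey type with strong Feller shocks, we drop the Inada condition and find all solutions in this class. They correspond one-to-one to the positive lower semi-continuous excessive functions of a Feynman--Kac semigroup. Uniqueness holds if and only if the expected compounded return on the first unit of capital grows faster than the discount rate, uniformly in the initial shock. With two goods, no finite lower bound on returns can replace the Inada condition.
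\end{abstract}

\section{Introduction}
Continuous-time stochastic growth models are usually solved through the Hamilton--Jacobi--Bellman (HJB) equation. One writes the equation for positive capital stocks, finds an increasing and concave solution, and takes it to be the value function. Often no boundary condition is mentioned. Control theory does not support this practice. Since Soner \cite{SO}, the value function of a problem with a state constraint has been characterized by the equation together with an inequality on the boundary. That inequality can be dropped when no control leads to the boundary, but in a growth model any stock can be consumed in an arbitrarily short time.

Hosoya \cite{H2} showed that the practice can give wrong answers even in the Ramsey--Cass--Koopmans (RCK) model. In \cite{H1,H3}, he justified it for deterministic models with one capital good whose marginal product near zero exceeds the discount rate. His proof follows the trajectory generated by a candidate solution and shows that it cannot fall toward zero. He asked in \cite{H2} what the right conditions are in stochastic models, and listed multidimensional and stochastic models as a future task in \cite{H3}. For the one-dimensional stochastic Ramsey problem, Huang and Khalili \cite{HK} proved uniqueness only among functions with prescribed behaviour at the origin.

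We address this question for models with any number of capital goods and an exogenous shock, which may be any Feller process on a compact metric space. This includes Markov chains, reflected or degenerate diffusions, and jump processes. Our first main result is that the {\bf Inada condition takes the place of the boundary condition}. If the marginal product of missing capital goods is infinite, then every continuous, increasing and concave solution satisfies Soner's inequality on all faces of the orthant. Consequently, the value function is the only such solution that satisfies a growth condition at infinity (Theorem \ref{T2}). For Cobb--Douglas technologies with decreasing returns, the growth condition is automatic.

The proof uses no trajectories. We subtract from a solution a small multiple of its own difference quotient in an inward direction. By the Inada condition and the convexity of the Hamiltonian in prices, the result is a subsolution with an arbitrarily large margin near the boundary. By concavity, its inward slope is no smaller than before. The margin then pays for a barrier that pushes contact points off the boundary.

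Our second main result describes what happens without the Inada condition in one-good models of RCK type. A solution in our class is determined by the shadow price $h(z)$ that it assigns to the first unit of capital in state $z$. For strong Feller shocks, the prices that occur are exactly the positive lower semi-continuous functions for which
\[\exp\Big(\int_0^t(r(Z_s)-\rho)ds\Big)h(Z_t)\]
is a supermartingale. Here $Z$ is the shock, $\rho$ is the discount rate, and $r$ is the net marginal product at zero capital. The value function corresponds to $h\equiv+\infty$. For such shocks, it is the only solution if and only if
\begin{equation}\label{CRIT}
\Lambda:=\sup_{t>0}\frac1t\log\inf_z\E_z\exp\int_0^tr(Z_s)ds>\rho
\end{equation}
(Theorem \ref{T3}). Without shocks, (\ref{CRIT}) is Hosoya's inequality. With shocks, it depends on their persistence, and may hold even when the average return is below $\rho$.

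Section 2 sets up the model, and Section 3 proves the theorems. Section 4 applies them to economies with a non-smooth fiscal rule, and shows that a finite bound on returns is not enough with two goods. Section 5 discusses related work, and Section 6 concludes. Three lemmas are proved in the appendix.

\section{Model and Definitions}
\subsection{Model}
We write $\R^n_+$ and $\R^n_{++}$ for the closed and open orthants, $p\gg0$ for $p\in\R^n_{++}$, and $|\cdot|$ for the $\ell^1$ norm. The unit vectors are $e_i$, and $\mathbf 1=\sum_ie_i$. `Increasing' means strictly increasing in each coordinate. The letter $C$ denotes a constant that may change from line to line.

The problem is
\begin{align}
\max~~~&\E_z\int_0^\infty e^{-\rho t}L(k_t,\dot k_t,Z_t)dt\label{MODEL}\\
\mbox{subject to }~&k_0=k,\quad k_t\in\R^n_+.\nonumber
\end{align}
Here $L(k,v,z)$ is the highest utility compatible with capital $k$, net investment $v$ and shock $z$, and is $-\infty$ if $v$ is infeasible. In the RCK model, $L=u(f(k,z)-\delta k-v)$.

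\assm{1} $\rho>0$, and $Z$ is a conservative Feller process on a compact metric space $S$.

\assm{2} $L:\R^n_+\times\R^n\times S\to[-\infty,\infty)$ is upper semi-continuous, and concave in $(k,v)$. There is $\hat k\gg0$ such that $\inf_zL(\ep\hat k,0,z)>-\infty$ for all $\ep\in(0,1]$.

\assm{3} There is $d\ge0$ with the following property. For each $M$ there is $\eta>0$ such that $L(k+e_i,v-de_i,z)\ge L(k,v,z)+\eta$ for all $i$ and $z$ whenever $|k|+|v|\le M$.

\assm{4} There are $C_0,\gamma>0$ and $\beta\in(0,1)$ with $\beta\gamma<\rho$ such that $L(k,v,z)\le C_0(1+|k|+|v|)^\beta$, and $L(k,v,z)=-\infty$ unless $|v^+|\le C_0+\gamma|k|$.

\assm{5} The Hamiltonian $H(k,z,p)=\sup_v\{L(k,v,z)+p\cdot v\}$ is real-valued and continuous on $\R^n_+\times S\times\R^n_{++}$.

\medskip
Thus, small stocks can be maintained, additional capital is useful, and growth is at most exponential. The function $H$ is concave in $k$ and convex in $p$. The supremum is attained by Assumption 4. Maximizers are subgradients of $H(k,z,\cdot)$, and hence are locally bounded. Assumption 3 and concavity give, for all $y\in\R^n_+$,
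\begin{equation}\label{MON}
L(k+y,v-dy,z)\ge L(k,v,z),\quad H(k+y,z,p)\ge H(k,z,p)-d\,p\cdot y.
\end{equation}
With $\ell=\inf_zL(\hat k,0,z)$, we also have
\begin{equation}\label{MIX}
H((1-\ep)k+\ep\hat k,z,p)\ge(1-\ep)H(k,z,p)+\ep\ell.
\end{equation}

We realize $Z$ as the canonical c\`adl\`ag process with the usual filtration. Its semigroup is $P_t$, its generator is $\A$ with domain $\mathcal D\subset C(S)$, and its resolvent is $R_\mu=\int_0^\infty e^{-\mu t}P_t\,dt$. We write $x=(k,z)$, and $x+y=(k+y,z)$ for $y\in\R^n$. The operators $\A$ and $R_\mu$ act on $z$. The gradient $D$ and the set of supergradients $\partial$ refer to $k$. A {\bf box} $K\subset\R^n_+$ is a product of nondegenerate compact intervals, and $K^\circ$ is its interior relative to $\R^n_+$.

\subsection{Admissibility and the Value Function}
A {\bf plan} from $(k,z)$ is a progressively measurable, locally integrable process $v$ such that, almost surely, $k_t=k+\int_0^tv_sds$ stays in $\R^n_+$ and $|v_t^+|\le C_0+\gamma|k_t|$ a.e. Along any plan, $|k_t|$ and $\int_0^t|v_s|ds$ have deterministic bounds that are locally uniform in $(t,k)$. The {\bf value function} $\bar V(k,z)$ is the supremum of the objective in (\ref{MODEL}) over all plans. The next lemma is proved in the appendix.

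\begin{lem}\label{L1}
Suppose that Assumptions 1--4 hold.
\begin{enumerate}[i)]
\item The objective is defined in $[-\infty,\infty)$ for every plan. The function $\bar V$ is concave and nondecreasing in $k\in\R^n_+$, and $\bar V\le C(1+|k|)^\beta$.
\item For every box $K\subset\R^n_{++}$, $\bar V$ is bounded on $K\times S$, and $\bar V(x+e_i)-\bar V(x)$ has a positive lower bound there.
\item $\bar V$ is universally measurable. For bounded stopping times $\tau$, which may depend on the plan,
\begin{equation}\label{DPP}
\bar V(k,z)=\sup_v\E_z\Big[\int_0^\tau e^{-\rho t}L(k_t,v_t,Z_t)dt+e^{-\rho\tau}\bar V(k_\tau,Z_\tau)\Big].
\end{equation}
\end{enumerate}
\end{lem}

In particular, $\bar V$ is locally Lipschitz in $k\gg0$, uniformly in $z$.

\subsection{HJB Equation}
The HJB equation of (\ref{MODEL}) is
\begin{equation}\label{HJB}
\rho W(x)=H(x,DW(x))+\A W(x),\qquad x\in\R^n_{++}\times S.
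\end{equation}
A {\bf test function} on $K\times S$ is a function $\varphi$ such that $\varphi(k,\cdot)\in\mathcal D$ for each $k$, and $\varphi$, $D\varphi$ and $\A\varphi$ are continuous. Its norm is the sum of the three supremum norms.

An upper semi-continuous function $U$ is a {\bf subsolution on} $O\subset\R^n_+$ if
\[\rho U(x)\le H(x,D\varphi(x))+\A\varphi(x)\]
whenever $K$ is a box, $U-\varphi$ attains a finite maximum over $K\times S$ at $x\in(K^\circ\cap O)\times S$, and $D\varphi(x)\gg0$. A {\bf supersolution} is a lower semi-continuous function on $\R^n_{++}\times S$ that satisfies the opposite inequality at such minima. A {\bf viscosity solution} is a continuous real function on $\R^n_{++}\times S$ that is a supersolution and a subsolution on $\R^n_{++}$.\footnote{In \cite{H3}, the names of the two inequalities are interchanged. The notion of a solution is not affected.} The {\bf state-constraint boundary condition} requires, in addition, that its extension to the boundary be a subsolution on $\R^n_+$.

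\begin{lem}\label{L2}
\begin{enumerate}[i)]
\item Finite sums $\sum_ja_j(k)g_j(z)$, with polynomials $a_j$ and with $g_j$ in any given core of $\A$, are dense in the test functions.
\item Let $U$ be upper semi-continuous, let $U-\varphi$ attain the maximum $0$ at $x^*$, and let $\N$ be a neighbourhood of $x^*$. Then there are test functions $\varphi'$ arbitrarily near $\varphi$ such that $\max(U-\varphi')=0$ and the supremum of $U-\varphi'$ outside $\N$ is negative.
\end{enumerate}
\end{lem}

\begin{proof}
For i), take Bernstein polynomials in $k$, an operation that commutes with $\A$, and approximate their coefficients in the graph norm. For ii), test functions are uniformly dense in $C(K\times S)$. Hence, one of them satisfies $\psi(x^*)=0$ and $\psi\ge1$ outside $\N$. Take $\varphi'=\varphi+\ep\psi+\max(U-\varphi-\ep\psi)$, and note that the last term lies in $[0,\ep\|\psi\|_\infty]$.
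\end{proof}

By this lemma, it suffices to test with the sums in i). For a finite Markov chain, or a diffusion with a core of smooth functions, viscosity solutions in the usual sense are therefore solutions in ours. Part i) also extends Dynkin's formula for $\varphi(k_t,Z_t)$ along a plan to all test functions.

Let $\mathscr V$ be the set of continuous functions $W:\R^n_{++}\times S\to\R$ that are increasing and concave in $k$ and satisfy the {\bf growth condition}
\begin{equation}\label{GC}
\limsup_{|k|\to\infty}|k|^{-\rho/\gamma}\sup_zW(k,z)\le0.
\end{equation}
If $\gamma<\rho$, then (\ref{GC}) follows from concavity. Nothing is required near the boundary. We extend any continuous, increasing and concave $W$ to $\R^n_+\times S$ by $W(x)=\inf_{\ep>0}W(x+\ep\mathbf 1)\in[-\infty,\infty)$. The extension is upper semi-continuous, and concave and nondecreasing in $k$.

If $n=1$, the {\bf boundary price} of $W\in\mathscr V$ is its limiting slope at zero,
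\[h_W(z)=\sup_{s>0}\frac{W(2s,z)-W(s,z)}{s}\in(0,\infty].\]
It is lower semi-continuous, and it bounds all slopes of $W(\cdot,z)$ from above.

\section{Results}
\subsection{Basic Lemmas and a Comparison Principle}
In this subsection, Assumptions 1--5 hold. We call $W:\R^n_{++}\times S\to\R$ {\bf regular} if it is lower semi-continuous, concave in $k$, and locally bounded, and if $\partial W(K\times S)$ lies in a compact subset of $\R^n_{++}$ for every box $K\subset\R^n_{++}$. Every $W\in\mathscr V$ is regular.

Since $\A$ is an arbitrary generator, we cannot double the variable $z$. The next two lemmas serve instead. Their proofs are in the appendix.

\begin{lem}\label{L3}
Let $W$ be a regular supersolution, $k\gg0$ and $\mu\ge\rho$. Let $f:S\to\R$ be lower semi-continuous, with $f(z)\le(\mu-\rho)W(k,z)+H(k,z,q)$ for all $z$ and all $q\in\partial W(k,z)$. Then $R_\mu f\le W(k,\cdot)$.
\end{lem}

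\begin{lem}\label{L4}
Let $W$ be a regular supersolution and $K\subset\R^n_{++}$ a box. Let $G:K\times S\to[-\infty,\infty)$ be upper semi-continuous and not identically $-\infty$. Then there exist a maximizer $x$ of $G-W$, a vector $q\in\partial W(x)$, test functions $\psi_j$, and maximizers $x_j$ of $G-\psi_j$ such that
\[x_j\to x,\quad G(x_j)\to G(x),\quad D\psi_j(x_j)\to q,\]
\[\limsup_j\A\psi_j(x_j)\le\rho W(x)-H(x,q).\]
\end{lem}

\begin{prop}\label{P1}
Let $W$ be a regular supersolution. Then $U\le W$ on $\R^n_{++}\times S$ in each of the following cases.
\begin{enumerate}[a)]
\item $U:\R^n_+\times S\to[-\infty,\infty)$ is a subsolution on $\R^n_+$ and satisfies $(\ref{GC})$.
\item $n=1$, $U,W\in\mathscr V$, $U$ is a subsolution on $\R_{++}$, and $h_U\ge h_W$.
\end{enumerate}
\end{prop}

\begin{proof}
Choose a nonnegative $\phi\in C^1(\R_+)$ with $\phi'(0)<0$ and $\phi(s)=(s+C_0/\gamma)^{\rho/\gamma}$ for $s\ge1$. Put $\Phi(k)=\phi(|k|)$. Fix $\ep\in(0,1)$, and write $x^\ep=((1-\ep)k+\ep\hat k,z)$. For $\alpha>0$, consider
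\[\Psi(x)=(1-\ep)(U(x)-\alpha\Phi(k))-W(x^\ep)\quad\mbox{on }\R^n_+\times S.\]
We may assume that $U\not\equiv-\infty$. Since $W(x^\ep)\ge W(\ep\hat k,z)$, (\ref{GC}) shows that $\Psi\to-\infty$ as $|k|\to\infty$. Thus, maximizers exist, and all lie in $K^\circ\times S$ for a large box $K=[0,R]^n$. In case b), no maximizer has $k=0$, because the right derivative of $\Psi$ there would be at least $-(1-\ep)\alpha\phi'(0)>0$.

Apply Lemma \ref{L4} with $G(x^\ep)=(1-\ep)(U(x)-\alpha\Phi(k))$, and test $U$ with $\alpha\Phi(k)+\psi_j(x^\ep)/(1-\ep)$. We obtain a maximizer $x$ of $\Psi$ and $q\in\partial W(x^\ep)$ such that
\begin{equation}\label{CMP}
(1-\ep)\rho U(x)\le(1-\ep)H(x,q+\alpha D\Phi(k))+\rho W(x^\ep)-H(x^\ep,q),
\end{equation}
provided that $q+\alpha D\Phi(k)\gg0$. If $|k|\ge1$, this proviso holds, and Assumption 4 gives $H(x,q+\alpha D\Phi)\le H(x,q)+\alpha\rho\Phi$. If $|k|\le1$, then $q$ lies in a compact subset of $\R^n_{++}$ independent of $\alpha$. In that case, the proviso holds for small $\alpha$, and $H(x,q+\alpha D\Phi)\le H(x,q)+o(1)$ as $\alpha\to0$.

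In both cases, (\ref{CMP}) and (\ref{MIX}) give $\rho\max\Psi\le-\ep\ell+o(1)$. Let $\alpha\to0$ and then $\ep\to0$.
\end{proof}

\subsection{Necessity of the HJB Equation}
\begin{thm}\label{T1}
Suppose that Assumptions 1--5 hold. Then $\bar V\in\mathscr V$, and $\bar V$ is the smallest viscosity solution to $(\ref{HJB})$ in $\mathscr V$.
\end{thm}

\begin{proof}
Let $V^*$ be the upper semi-continuous envelope of $\bar V$ on $\R^n_+\times S$, and $V_*$ its lower semi-continuous envelope on $\R^n_{++}\times S$. By Lemma \ref{L1}, the latter can be taken in $z$ alone, and $V_*$ is regular.

\stp{1}{$V^*$ is a subsolution on $\R^n_+$.}
Suppose that the inequality fails at a maximizer $x^*$ of $V^*-\varphi$, where the maximum is normalized to $0$. Since $H$ is upper semi-continuous, there are $\eta>0$ and an open neighbourhood $\N$ of $x^*$, with closure in $K^\circ\times S$, on which
\[\rho\varphi-\A\varphi-H(\cdot,D\varphi)\ge\eta,\]
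both for $\varphi$ and for all test functions near it. By Lemma \ref{L2}, we may assume that $\max(V^*-\varphi)=0$ and $V^*-\varphi\le-c<0$ outside $\N$.

For a plan from $x\in\N$, let $\tau$ be the minimum of $1$ and the exit time of $(k_t,Z_t)$ from $\N$. Dynkin's formula and (\ref{DPP}) give $\bar V(x)\le\varphi(x)-e^{-\rho}\min\{\eta,c\}$. This contradicts $\max(V^*-\varphi)=0$.

\stp{2}{$V_*$ is a supersolution.}
Let $V_*-\varphi$ attain the minimum $0$ at $x^*=(k^*,z^*)$, with $p=D\varphi(x^*)\gg0$. For small $\ep>0$, put $k'=k^*-\ep\mathbf 1$. Let $w(z)$ be a bounded Borel selection of maximizers for $H(k',z,p)$. Choose $x^j\to x^*$ and $t_j\downarrow0$ with $\bar V(x^j)-\varphi(x^j)=o(t_j)$.

From $x^j$, follow $k_t=k'+y_t$ with $\dot y_t=w(Z_t)-dy_t$ up to time $t_j$. For large $j$, we have $y_t\ge0$, so (\ref{MON}) gives
\[L(k_t,\dot k_t,Z_t)+p\cdot\dot k_t\ge H(k',Z_t,p)-d\,p\cdot y_t.\]
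Use (\ref{DPP}), $\bar V\ge\varphi$ and Dynkin's formula, and divide by $t_j$. In the limit,
\[\rho\varphi(x^*)\ge\A\varphi(x^*)+H(k',z^*,p)-d\ep|p|.\]
Letting $\ep\to0$ proves Step 2.

\medskip
By Lemma \ref{L1}, $V^*$ satisfies (\ref{GC}). Proposition \ref{P1} gives $V^*\le V_*$ on $\R^n_{++}\times S$, so $\bar V$ is continuous there and is a solution in $\mathscr V$. The same proposition gives $V^*\le W$ for every solution $W\in\mathscr V$.
\end{proof}

\subsection{Sufficiency of the HJB Equation under the Inada Condition}
The next assumption says that the goods which are missing have an infinite marginal value product.

\assm{6} Let $k^0\in\R^n_+\setminus\R^n_{++}$ and $e=\sum_{i:k_i^0=0}e_i$. Then, for every $N\ge1$,
\[\frac{H(k+se,z,p)-H(k,z,p)}{s}\to+\infty\quad\mbox{as }k\to k^0,\ s\downarrow0,\]
uniformly over $z\in S$ and $p\gg0$ with $N^{-1}\le p\cdot e\le N$.

\begin{thm}\label{T2}
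Suppose that Assumptions 1--6 hold. Then every viscosity solution to $(\ref{HJB})$ that is increasing and concave in $k$ satisfies the state-constraint boundary condition. Moreover, $\bar V$ is the only viscosity solution in $\mathscr V$.
\end{thm}

\begin{proof}
The second claim follows from the first. Indeed, for a solution $W\in\mathscr V$, Proposition \ref{P1} then gives $W\le\bar V$, and Theorem \ref{T1} gives $\bar V\le W$.

Let $W$ be an increasing and concave solution, and note that it is regular. Let $O_m$ be the set of $k\in\R^n_+$ with at most $m$ zero coordinates, which is relatively open. We prove by induction that $W$ is a subsolution on $O_m$. This is given for $m=0$. Suppose that it holds for $m-1$, but that the inequality fails for a test function $\varphi$ on $K\times S$ at a maximizer $x^*=(k^*,z^*)$, where $I=\{i\mid k_i^*=0\}$ has $m$ elements. We normalize the maximum to $0$.

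\stp{1}{Localization.}
Put $e=\sum_{i\in I}e_i$. Shrink $K$ so that the coordinates outside $I$ are positive on $K$, and let $\Gamma=\{k\in K\mid k\cdot e=0\}$. Then $K\setminus\Gamma\subset O_{m-1}$, and $K+se\subset\R^n_{++}$ for $s>0$. Define
\[\theta=\min_{x\in K\times S}\{W(x+2e)-W(x+e)\}>0.\]
Let $p^*=D\varphi(x^*)$. Choose $a\in\R^n_+$ with $a_i=0$ for $i\notin I$, $0<a_i<p_i^*$ for $i\in I$, and $(p^*-a)\cdot e<\theta$. There are $\eta>0$ and a compact neighbourhood $\N\subset K^\circ\times S$ of $x^*$ on which
\begin{equation}\label{B1}
D\varphi-a\gg0,\qquad(D\varphi-a)\cdot e<\theta,\qquad\rho\varphi-\A\varphi-H(\cdot,D\varphi)>\eta.
\end{equation}
By Lemma \ref{L2}, we may keep (\ref{B1}) and assume that $W-\varphi\le-c<0$ outside $\N$, while $W-\varphi$ attains the maximum $0$ at some $x^0\in\N$. Put $C_1=1+\max|D\varphi\cdot e|$, and fix $\kappa\in(0,1)$ with
\begin{equation}\label{B2}
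C_1\kappa<c,\qquad(\rho+d)C_1\kappa<\eta.
\end{equation}

Let $\zeta(t)=\int_0^t(1-t')^+dt'$. For $0<s\le\kappa$, define
\[\varphi_s(x)=\varphi(x)-s\,\zeta\Big(\frac{a\cdot k}{s}\Big),\qquad\Delta(x)=\frac{W(x+se)-W(x)}{s}\in[\theta,\infty].\]
With $\nu=\kappa/s$, consider the upper semi-continuous function
\[\Psi=W-\kappa\Delta-\varphi_s=(1+\nu)W-\varphi_s-\nu W(\cdot+se)\quad\mbox{on }K\times S.\]

\stp{2}{For small $s$, every maximizer $x$ of $\Psi$ lies in $\N$, has $k\notin\Gamma$, and satisfies $\Delta(x)\le C_1$.}
Since $\varphi$ touches $W$ from above at $x^0$, we have $\Delta(x^0)\le C_1-1$ for small $s$. Hence, $\Psi(x)\ge\Psi(x^0)\ge-(C_1-1)\kappa$. Because $0\le\varphi-\varphi_s\le\kappa$, it follows that
\begin{equation}\label{B3}
W(x)-\kappa\Delta(x)\ge\varphi(x)-C_1\kappa.
\end{equation}
As $W\le\varphi$, this gives $\Delta(x)\le C_1$. As $\Delta\ge0$ and $C_1\kappa<c$, it also gives $x\in\N$.

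Suppose that $k\in\Gamma$. By concavity, $t\mapsto\Delta(x+te)$ is nonincreasing, and $W(x+te)\ge W(x)+\theta t$ for $0\le t\le1$. However, $D\varphi_s(x)\cdot e=(D\varphi(x)-a)\cdot e<\theta$. Thus, $\Psi(x+te)>\Psi(x)$ for small $t>0$, which is impossible.

\stp{3}{The contradiction.}
Apply Lemma \ref{L4} on the box $K+se$ with $G(x+se)=[(1+\nu)W(x)-\varphi_s(x)]/\nu$. It provides a maximizer $x$ of $\Psi$ and a vector $q\in\partial W(x+se)$. It also provides points $x_j\to x$ with $W(x_j)\to W(x)$ that maximize
\[W-\frac{\varphi_s+\nu\psi_j(\cdot+se)}{1+\nu}.\]
By Step 2, $k_j\in K^\circ\cap O_{m-1}$ for large $j$. The gradients of these test functions at $x_j$ converge to $(D\varphi_s(x)+\nu q)/(1+\nu)\gg0$. Thus, the induction hypothesis applies. Passing to the limit and using the convexity of $H$ in $p$,
\begin{align*}
(1+\nu)\rho W(x)\le{}&H(x,D\varphi_s(x))+\nu H(x,q)+\A\varphi(x)\\
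&+\nu\,[\rho W(x+se)-H(x+se,q)].
\end{align*}
Put $Q=[H(x+se,q)-H(x,q)]/s$. With (\ref{B3}), the last inequality yields
\begin{equation}\label{B4}
\kappa Q\le H(x,D\varphi_s(x))+\A\varphi(x)-\rho\varphi(x)+\rho C_1\kappa.
\end{equation}
Moreover, concavity gives $\theta\le q\cdot e\le\Delta(x)\le C_1$.

If $a\cdot k\ge s$, then $D\varphi_s(x)=D\varphi(x)$. Since $Q\ge-dC_1$ by (\ref{MON}), inequalities (\ref{B1}) and (\ref{B4}) would give $\eta\le(\rho+d)C_1\kappa$, contrary to (\ref{B2}). Therefore, $a\cdot k<s$.

Now let $s\downarrow0$ with $\kappa$ fixed. Along a subsequence, $k$ converges to a point of $\Gamma$, whose zero coordinates are exactly those in $I$. Hence, $Q\to+\infty$ by Assumption 6. But $D\varphi_s(x)$ stays in $\{D\varphi(x')-ta\mid x'\in\N,\ 0\le t\le1\}$, a compact subset of $\R^n_{++}$. The right-hand side of (\ref{B4}) is therefore bounded. This contradiction completes the induction.
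\end{proof}

\subsection{All Solutions in the Case of One Capital Good}
We now drop Assumption 6 and make the following assumption instead. It holds in RCK models in which capital is essential and marginal utility at zero is infinite (Subsection 4.2).

\assm{7} $n=1$, and $H(0,z,\cdot)$ is strictly decreasing for each $z$. There is $r:S\to(-\infty,\infty]$ such that the right derivative of $H(\cdot,z,p)$ at $0$ is $r(z)p$ for all $z$ and $p>0$.

\medskip
As a supremum of difference quotients, $r$ is lower semi-continuous. It is nonnegative, because $\ell\le H(\hat k,z,p)\le H(0,z,1)+r(z)p\hat k$ for $p\ge1$. For positive Borel $g$, define
\[T_tg(z)=\E_z\Big[\exp\Big(\int_0^t(r(Z_s)-\rho)ds\Big)g(Z_t)\Big].\]
Let $\mathscr H$ be the set of lower semi-continuous $h:S\to(0,\infty]$ that are {\bf excessive}, that is, $T_th\le h$ for all $t\ge0$. It contains $h\equiv\infty$, and is closed under minima and positive multiples. Recall that $Z$ is {\bf strong Feller} if $P_t$ maps bounded Borel functions to continuous functions for $t>0$. Recall also the number $\Lambda$ in (\ref{CRIT}).

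\begin{thm}\label{T3}
Suppose that Assumptions 1--5 and 7 hold, and let $\mathscr S$ be the set of viscosity solutions to $(\ref{HJB})$ in $\mathscr V$.
\begin{enumerate}[i)]
\item The map $W\mapsto h_W$ is an injection of $\mathscr S$ into $\mathscr H$. We have $h_{\bar V}\equiv\infty$, and $h_U\ge h_W$ implies $U\le W$.
\item The range contains every continuous $h\in\mathscr H$. If $Z$ is strong Feller, it is all of $\mathscr H$.
\item If $\Lambda>\rho$, then $\mathscr S=\{\bar V\}$. If $\Lambda\le\rho$ and $Z$ is strong Feller, then $\mathscr S$ contains a continuum of solutions.
\end{enumerate}
\end{thm}

\begin{proof}
The order property, and hence injectivity, is case b) of Proposition \ref{P1}. For the rest, fix continuous functions $0\le r_j\uparrow r$. Replacing $r$ by $r_j$ gives a positive, strongly continuous semigroup $T_t^j$ on $C(S)$, with generator $\mathcal B_j=\A+r_j-\rho$ on $\mathcal D$. For positive $g$, we have $T^j_tg\uparrow T_tg$.

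\stp{1}{If $W\in\mathscr S$, then $h=h_W$ belongs to $\mathscr H$.}
We may assume that $h\not\equiv\infty$. We first show that, for every $g\in\mathcal D$, some minimizer $z^*$ of $h-g$ satisfies
\begin{equation}\label{EXC}
\A g(z^*)\le(\rho-r(z^*))h(z^*).
\end{equation}
For small $\ep>0$, put $s=\ep^3$ and $\Delta(x)=[W(x+s)-W(x)]/s$. Minimize
\[\Delta(k,z)-g(z)+(k-\ep)^2/s\quad\mbox{over }[\ep/2,2\ep]\times S.\]
The minimum is at most $\min(h-g)$, so $(k-\ep)^2\le C\ep^3$ at every minimizer. Since $\Delta$ is nonincreasing in $k$, it follows that $\ep\le k<2\ep$.

Apply Lemma \ref{L4} with $G(x+s)=W(x)+sg(z)-(k-\ep)^2$, and use the subsolution property of $W$. We obtain a minimizer $x=(k,z)$, $q\in\partial W(x+s)$ and $p=q+2(k-\ep)$ such that
\begin{equation}\label{E1}
\A g(z)\le\rho\Delta(x)-\frac{H(x+s,q)-H(x,p)}{s}.
\end{equation}
Here $p\in\partial W(x)$, because it is a limit of gradients of functions touching $W$ from above. Hence, $q\le\Delta(x)\le p\le q+2\ep$.

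Let $\ep\to0$ along a sequence with $z\to z^*$. For each fixed $\sigma>0$, eventually $\Delta(x)\ge[W(2\sigma,z)-W(\sigma,z)]/\sigma$. Thus, $\liminf\Delta(x)\ge h(z^*)$. Since $\Delta(x)-g(z)\le\min(h-g)$, the point $z^*$ minimizes $h-g$, and $\Delta(x)$, $p$ and $q$ all converge to $h^*=h(z^*)<\infty$.

By Assumption 7, eventually $H(x,3h^*)<H(x,2h^*)$. The convex function $H(x,\cdot)$ is then decreasing on $(0,2h^*]$, so $H(x,p)\le H(x,q)$. By concavity in $k$, the fraction in (\ref{E1}) is therefore at least $[H(x+\sigma,q)-H(x,q)]/\sigma$ for $\sigma\ge s$. Letting $\ep\to0$ and then $\sigma\to0$ proves (\ref{EXC}).

Next, take a continuous $f$ with $0<f\le h$, a number $\mu>\|r_j\|_\infty$, and $g=\mu(\mu-\mathcal B_j)^{-1}f$. By (\ref{EXC}), at $z^*$,
\[(\mu+\rho-r_j)g=\mu f+\A g\le(\mu+\rho-r_j)h.\]
Thus, $g\le h$ on $S$. Iterating, we obtain $T^j_tf=\lim_m(1-t\mathcal B_j/m)^{-m}f\le h$. Now let $f\uparrow h$ and $j\to\infty$.

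\stp{2}{An auxiliary economy and a bound on its value.}
Let $h\in\mathscr H$. The maximizers $v$ for $H(0,z,p)$ are negative and nondecreasing in $p$. Hence, there is $M$ such that they lie in $[-M,0]$ for all $z$ and all $p\ge\min\{1,\min h\}$. Allow the economy to receive aid $i\le M$ at the utility price $h(z)$:
\[L^h(k,v,z)=\max_{0\le i\le M}\{L(k,v-i,z)-h(z)i\},\]
where $\infty\cdot0=0$. This function satisfies Assumptions 2--4 with the same $\beta$ and $\gamma$. Its Hamiltonian is $H^h=H+M(p-h(z))^+$, which is upper semi-continuous. Let $V^h$ be its value function.

Take $g\in\mathscr H$ with $g\le h$, and $z$ with $g(z)<\infty$. Put $N_t=e^{\int_0^t(r(Z_s)-\rho)ds}g(Z_t)$. Since $\E_zN_t\le g(z)$, almost surely $r(Z_t)$ is locally integrable and $g(Z_t)$ is finite for a.e. $t$. Define
\[J_g(z)=\E_z\int_0^\infty e^{-\rho t}H(0,Z_t,g(Z_t))dt,\]
in which $H$ is bounded above. We claim that
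\begin{equation}\label{UB}
V^h(k,z)\le J_g(z)+g(z)k\qquad(k\ge0).
\end{equation}
In particular, $J_g(z)$ is finite.

For any plan, put $y_t=e^{-\int_0^tr(Z_s)ds}k_t$. Since $H^h=H$ at the price $g$, concavity gives
\[e^{-\rho t}L^h(k_t,v_t,Z_t)\le e^{-\rho t}H(0,Z_t,g(Z_t))-N_t\dot y_t.\]
On any interval $[0,\bar t]$, we have $y_t\ge0$ and $\dot y_t\le C$. The Markov property gives $\E_z[N_ty_{t-s}]\le\E_z[N_{t-s}y_{t-s}]$, and hence
\[\E_z\int_s^{\bar t}N_t\frac{y_{t-s}-y_t}{s}dt\le\frac1s\int_0^s\E_z[N_ty_t]dt\le g(z)(k+Cs).\]
The integrand on the left is at least $-CN_t$. By Fatou's lemma, $\E_z\int_0^{\bar t}N_t(-\dot y_t)dt\le g(z)k$. Letting $\bar t\to\infty$ proves (\ref{UB}).

\stp{3}{If $h$ is continuous or $Z$ is strong Feller, then $V^h\in\mathscr S$ and $h_{V^h}\le h$.}
By the choice of $M$, $L^h(0,0,z)\ge H(0,z,h(z))$ wherever $h$ is finite. If $h(z)<\infty$, the plan $k_t\equiv0$ thus gives $V^h(0,z)\ge J_h(z)$. Together with (\ref{UB}) and concavity, this shows that
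\begin{equation}\label{SL}
q\le h(z)\quad\mbox{for all }k>0,\ z\in S,\ q\in\partial V^h(k,z).
\end{equation}

If $h$ is continuous, so is $H^h$, and $V^h$ is continuous by Theorem \ref{T1}. Suppose instead that $Z$ is strong Feller, and fix $k>0$. For $t\le1$, every plan satisfies $k_t\le k+Ct$ and, by H\"older's inequality, $\int_0^t(L^h)^+ds\le Ct^{1-\beta}$. On the other hand, for small $\ep$, the plan $k_s=\ep\hat k+e^{-ds}(k-\ep\hat k)$ has $L^h\ge-C$. By (\ref{DPP}) and Lemma \ref{L1},
\[\sup_z|V^h(k,z)-P_t[V^h(k,\cdot)](z)|\le Ct^{1-\beta}.\]
Thus, $V^h(k,\cdot)$ is a uniform limit of continuous functions.\footnote{The strong Feller property extends to bounded universally measurable functions. Indeed, every $P_t(z,\cdot)$ is absolutely continuous with respect to $\sum_j2^{-j}P_t(z_j,\cdot)$, where $(z_j)$ is dense in $S$.} In both cases, Lemma \ref{L1} shows that $V^h\in\mathscr V$.

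Since $L^h\ge L$, Step 2 of the proof of Theorem \ref{T1} shows that $V^h$ is a supersolution for $H$. Step 1 of that proof used only upper semi-continuity of the Hamiltonian, so $V^h$ is a subsolution for $H^h$. At an interior contact point, the gradient of the test function lies in $\partial V^h$, where $H^h=H$ by (\ref{SL}). Hence, $V^h\in\mathscr S$.

\stp{4}{In the situation of Step 3, $h_{V^h}=h$.}
Let $g=h_{V^h}$, which belongs to $\mathscr H$ by Step 1. Suppose that $g(z)<h(z)$ for some $z$. Then $g'=\min\{h,2g\}\in\mathscr H$ satisfies $g\le g'\le h$ and $g(z)<g'(z)<\infty$.

For $\ep\in(0,1)$, let $f(z')$ be the minimum of $H(\ep\hat k,z',q)$ over $q\in\partial V^h(\ep\hat k,z')$. This function is lower semi-continuous. By (\ref{MIX}) and Assumption 7, $f(z')\ge(1-\ep)H(0,z',g(z'))+\ep\ell$ wherever $g$ is finite. Lemma \ref{L3} with $\mu=\rho$ and (\ref{UB}) give
\[(1-\ep)J_g(z)+\ep\ell/\rho\le V^h(\ep\hat k,z)\le J_{g'}(z)+\ep g'(z)\hat k.\]
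Thus, $J_g(z)\le J_{g'}(z)$, and both are finite. Since $H(0,z',\cdot)$ is strictly decreasing, $g'(Z_t)=g(Z_t)$ almost surely for a.e. $t$. For these $t$, we have $T_tg'(z)=T_tg(z)\le g(z)$. Letting $t\downarrow0$, Fatou's lemma and lower semi-continuity give $g'(z)\le g(z)$, a contradiction.

This proves ii). The choice $h\equiv\infty$ gives $V^h=\bar V$, which completes i).

\stp{5}{$\mathscr H$ contains a function other than $h\equiv\infty$ if and only if $\Lambda\le\rho$.}
The inequality $\Lambda>\rho$ means that $\inf T_t1>1$ for some $t$. In that case, $\min h\ge(\inf T_t1)\min h$ forces $h\equiv\infty$.

Suppose that $\Lambda\le\rho$. For $\ep>0$, put $g_\ep=\int_0^\infty e^{-\ep t}T_t1\,dt$. This is the increasing limit of the continuous functions $g^j=\int_0^je^{-\ep t}T_t^j1\,dt$. If $g_\ep\equiv\infty$, compactness gives $g^j\ge2/\ep$ for some $j$. Then $\mathcal B_jg^j\ge\ep g^j-1\ge\ep g^j/2$, so $T_t^jg^j\ge e^{\ep t/2}g^j$. This implies $\inf T_t1>1$ for large $t$, which is excluded.

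Hence, $h_\ep=g_\ep/\min g_\ep$ is well defined, has minimum $1$, and satisfies $T_th_\ep\le e^{\ep t}h_\ep$. The function $h(z)=\liminf_{\ep\to0,\,z'\to z}h_\ep(z')$ is lower semi-continuous and has minimum $1$. If $f$ is continuous and $0<f<h$, compactness gives $f\le h_\ep$ for small $\ep$. Therefore, $T^j_tf\le e^{\ep t}h_\ep$, and $T^j_tf\le h$ because $T^j_tf$ is continuous. Letting $f\uparrow h$ and $j\to\infty$, we obtain $h\in\mathscr H$.

Since $\mathscr H$ is closed under positive multiples, iii) follows from i), ii) and Step 5.
\end{proof}

\section{Examples}
\subsection{A Multisector Economy with a Non-Smooth Fiscal Policy}
Consider the objective $\E\int_0^\infty e^{-\rho t}\sum_iu_i(c_{i,t})dt$, with $c_i\ge0$ and
\[\dot k_i=f_i(k,Z)-\delta_ik_i-c_i-B\max\{Af_i(k,Z)-c_i,0\},\]
where $\delta_i\ge0$ and $A,B\in[0,1)$. The last term is the Keynesian rule of \cite{H3}, and $B=0$ removes the government.

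Let $u_i:\R_+\to[-\infty,\infty)$ be continuous, concave and increasing, with $u_i(c)\le C(1+c)^\beta$ for some $\beta\in(0,1)$. This allows all utilities with constant positive relative risk aversion. Let $f_i\ge0$ be continuous, and concave and nondecreasing in $k$. Assume that $\sum_if_i\le C+\gamma|k|$ with $\beta\gamma<\rho$, and that some $\hat k\gg0$ satisfies $(1-AB)f_i(\hat k,z)>\delta_i\hat k_i$ for all $i$ and $z$.

Solving for consumption gives
\[c_i=\min\Big\{f_i-\delta_ik_i-v_i,\ \frac{(1-AB)f_i-\delta_ik_i-v_i}{1-B}\Big\},\]
which is concave in $(k,v)$. Put $L=\sum_iu_i(c_i)$ if $c\ge0$, and $L=-\infty$ otherwise. Then Assumptions 2--4 hold, with $d=1+\max_i\delta_i$. Moreover,
\[H=\sum_i\big[H_i(f_i(k,z),p_i)-\delta_ip_ik_i\big],\]
\[H_i(y,p)=\max_{c\ge0}\{u_i(c)+p(y-c-B(Ay-c)^+)\}.\]
Each $H_i$ is finite and convex in $p>0$, and its slopes in $y$ lie in $[(1-AB)p,p]$. Thus, Assumption 5 holds. Assumption 6 holds if, in its notation,
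\[\lim_{s\downarrow0}\frac{f_i(k^0+se,z)-f_i(k^0,z)}{s}=+\infty\quad\mbox{for all }z\mbox{ whenever }k_i^0=0.\]
The required uniformity follows from concavity, continuity and the compactness of $S$.

For instance, take $f_i=a_i(z)\prod_jk_j^{\alpha_{ij}}$, where $a_i>0$ is continuous, $\alpha_{ij}\ge0$, $\alpha_{ii}>0$ and $\sum_j\alpha_{ij}<1$. All the above conditions hold with $\gamma<\rho$. For every shock satisfying Assumption 1, the value function is then the only increasing and concave viscosity solution. No condition is needed at the boundary or at infinity.

\subsection{The Stochastic RCK Model}
In the model above, let $n=1$, $f(0,z)=0$ and $u'(0+)=\infty$, but do not assume the Inada condition on $f$. The maximizers of $u(c)-pc$ are positive, so the fiscal rule is inactive for small $k$. Hence, Assumption 7 holds with $r(z)=f_k(0+,z)-\delta$. The criterion (\ref{CRIT}) does not depend on $u$, $A$ or $B$.

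If $Z$ is an irreducible finite chain and $r$ is finite, then $\Lambda$ is the Perron root of $\A+\operatorname{diag}(r)$. Suppose that $r$ switches at rate $\nu>0$ between $\bar r-\sigma$ and $\bar r+\sigma$. Then the solution in $\mathscr V$ is unique if and only if
\[\bar r+\sqrt{\nu^2+\sigma^2}-\nu>\rho.\]
With returns of $1\%$ and $7\%$ and $\rho=5\%$, this holds exactly when $\nu<0.04$.

\subsection{Finite Returns Do Not Suffice with Two Goods}
Let $S$ be a point, $\rho=1$, and $L=\sum_{i=1}^2\log(rk_i-v_i)$, where $r>1$ is arbitrary. Assumptions 1--5 hold, and by Theorem \ref{T3} each sector taken alone has a unique solution in $\mathscr V$. The joint equation is
\[W=r\,k\cdot DW-\log D_1W-\log D_2W-2.\]
Put $b=r/(r-1)$. For a constant $c\in\R$, define $\phi:\R\to(0,1)$ by
\[\log\phi(s)-\log(1-\phi(s))+b\log(1+b\phi(s))=s+c.\]
Let $m_1=1-\phi$, $m_2=1+b\phi$ and $w=r(m_1+m_2)-\log(m_1m_2)-2$. Differentiation gives
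\[1/\phi'=1/\phi+1/m_1+b^2/m_2,\qquad w'=\phi.\]
Therefore,
\[W(k)=\log k_1+\log k_2+w(b\log k_2-\log k_1)\]
satisfies $k_iD_iW=m_i>0$ and solves the equation.

The matrix $(k_ik_jD_{ij}W)$ equals $-\operatorname{diag}(m_1,m_2)+\phi'\xi\xi^\top$ with $\xi=(-1,b)$. It is negative definite, because $\phi'(1/m_1+b^2/m_2)<1$. Finally, $W(k)\le W(|k|\mathbf 1)=O(\log|k|)$ as $|k|\to\infty$. Varying $c$, we obtain a continuum of smooth solutions in $\mathscr V$, however large $r/\rho$ is.

\section{Discussion}
The question studied here, and the idea that concavity together with a high return near zero can select the value function, are due to Hosoya \cite{H1,H2,H3}. For the deterministic RCK model, the first half of Theorem \ref{T3} iii) is his result, up to the form of the growth condition. Our theorems do not contain all of his, since he allows one-good Hamiltonians that satisfy neither Assumption 6 nor Assumption 7. In the model of Huang and Khalili \cite{HK}, Brownian noise multiplies capital, so their model is not a special case of ours.

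The boundary condition, and the inward displacement used in Proposition \ref{P1}, go back to Soner \cite{SO}. Alvarez, Lasry and Lions \cite{ALL} deduced convexity of solutions from the state-constraint condition. Theorem \ref{T2} runs in the opposite direction. Goebel \cite{GO} proved uniqueness of convex solutions to stationary first-order equations by duality. Bardi, Cesaroni and Rossi \cite{BCR} treated degenerate Bellman equations without boundary data under invariance conditions on the dynamics. Recently, Zhu \cite{ZH} showed that monotonicity near zero can replace a boundary condition for a class of parabolic equations on the half-line. There, monotonicity selects an inward drift. In our setting, positive prices are compatible with outward motion, as the solutions $V^h$ show.

Viscosity solutions for abstract generators, and their comparison with resolvents, are developed by Costantini and Kurtz \cite{CK}, and Lemma \ref{L3} is an argument of that kind. Smoothing a supersolution of a convex equation by averaging is a classical device; see Krylov \cite{KR}. Lemma \ref{L4} combines the two.

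Families of solutions indexed by a bankruptcy value appear in Karatzas et al. \cite{KLSS}, and costly capital injection is familiar from dividend problems \cite{LZ}. Step 5 of Theorem \ref{T3} is a version of the known link between positive supersolutions and principal eigenvalues \cite{BNV}. Spectral conditions on compounded returns are used by Ma, Stachurski and Toda \cite{MST} for optimality and stability in savings problems. What we add is that the boundary price of any solution is excessive and determines the solution, and that for strong Feller shocks every excessive price occurs.

\section{Concluding Remarks}
Within the class of models considered here, the practice of solving the HJB equation without a boundary condition is justified by the Inada condition, for any number of goods and any Feller shock on a compact space. For one-good models of RCK type with strong Feller shocks, we have determined exactly when it is justified and what the other solutions are.

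Three problems are left open. We have not treated unbounded shocks or noise that enters capital directly. For $n\ge2$, we have no necessary and sufficient condition for a given economy. Finally, without the strong Feller property, we have not determined which discontinuous members of $\mathscr H$ are boundary prices of continuous solutions.

\appendix
\section{Proofs of Lemmas}

\begin{proof}[{\bf Proof of Lemma \ref{L1}}]
i) Along a plan, put $\xi=\max\{1,C_0/\gamma\}+|k_t|$ and $\omega=|v_t^-|/\xi$. Assumption 4 gives
\[L^+\le C_0\xi^\beta(1+\gamma+\omega),\qquad\frac{d}{dt}\xi^\beta\le\beta\xi^\beta(\gamma-\omega).\]
Since $\beta\gamma<\rho$, for a large constant $C$ we have $e^{-\rho t}L^+\le-C\frac{d}{dt}(e^{-\rho t}\xi^\beta)$. Hence, $\int_0^\infty e^{-\rho t}L^+dt\le C(1+|k|)^\beta$ on almost every path. Concavity follows by mixing plans. Monotonicity follows from (\ref{MON}) by adding $e^{-dt}y$ to $k_t$.

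ii) If $k\ge\ep\hat k$, then along $k_t=\ep\hat k+e^{-dt}(k-\ep\hat k)$ we have $L\ge\inf_zL(\ep\hat k,0,z)$. This gives the lower bound. Next, there is $M$ such that every plan from $K\times S$ almost surely satisfies $|k_t|+|v_t|\le M$ on a subset of $[0,1]$ of measure at least $1/2$. By Assumption 3 and concavity, adding $e^{-dt}e_i$ to $k_t$ raises the objective by at least $\eta e^{-\rho-d}/2$.

iii) Consider step processes with finitely many rational jump times, whose values are functions of finitely many earlier observations of $Z$ at rational times. Take these functions from countable dense subsets of the spaces $C(S^m;\R^n)$. The resulting family $\mathcal C$ is countable. For every $z$, every plan is the almost everywhere limit of a sequence $\alpha\in\mathcal C^{\mathbb N}$.

Let $v^\alpha$ be the pointwise limit of $\alpha$ where it exists, and $0$ elsewhere. Its objective, set to $-\infty$ if $v^\alpha$ is not a plan, is Borel in $(k,z,\alpha)$. The supremum of a Borel function over a Polish variable is universally measurable and has universally measurable $\ep$-optimal selectors \cite[Propositions 7.47 and 7.50]{BS}. Continuing a plan after $\tau$ with such a selector, the strong Markov property gives `$\ge$' in (\ref{DPP}). Conditionally on the history up to $\tau$, the remainder of any plan is a plan from $(k_\tau,Z_\tau)$. This gives `$\le$'.
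\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{L3}}]
By monotone convergence, we may assume that $f$ is continuous. Put $g=R_\mu f$, so that $\A g=\mu g-f$. Let $x_j=(k_j,z_j)$ minimize $W(k',z')-g(z')+j\|k'-k\|_2^2$ over $K\times S$, where $K\subset\R^n_{++}$ is a box around $k$. Along a subsequence, $x_j\to x=(k,z)$ and $W(x_j)\to W(x)$, where $z$ minimizes $W(k,\cdot)-g$.

A concave function touched from below by a smooth function is differentiable at the contact point. Hence, $q_j=-2j(k_j-k)\in\partial W(x_j)$. By regularity, we may assume that $q_j\to q\gg0$, and lower semi-continuity gives $q\in\partial W(x)$. The supersolution inequality yields
\[\rho W(x)\ge H(x,q)+\mu g(z)-f(z)\ge\mu g(z)-(\mu-\rho)W(x).\]
Thus, the minimum of $W(k,\cdot)-g$ is nonnegative.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{L4}}]
Choose boxes $K_1,K_2\subset\R^n_{++}$ with $K\subset K_1^\circ$ and $K_1\subset K_2^\circ$. Choose boxes $\Pi,\Pi_1\subset\R^n_{++}$ with $\partial W(K_2\times S)\subset\Pi\subset\Pi_1^\circ$.

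\stp{1}{Convergence of maximizers.}
Let $g_j\le g$ be bounded functions on $K_1\times S$, concave in $k$, such that $\liminf g_j(x'_j)\ge g(x')$ whenever $x'_j\to x'$. Let $x_j$ maximize $G-g_j$ over $K\times S$, let $q_j\in\partial g_j(x_j)$, and suppose that $(x_j,q_j)\to(x,q)$. We have
\[(G-g_j)(x_j)\ge\sup(G-g),\quad\limsup G(x_j)\le G(x),\quad\liminf g_j(x_j)\ge g(x).\]
Hence, $x$ maximizes $G-g$, $G(x_j)\to G(x)$, and $g_j(x_j)\to g(x)$. Taking the lower limit in $g_j(k',z_j)\le g_j(x_j)+q_j\cdot(k'-k_j)$ shows that $q\in\partial g(x)$.

\stp{2}{Smoothing.}
For large $\lambda$, put $\mu=\lambda+\rho$, and define on $K_2\times S$
\[\Theta(k,z)=\min_{q\in\Pi}\max_{k'\in K_2}\{\lambda W(k',z)+\lambda q\cdot(k-k')+H(k,z,q)\}.\]
This function is bounded and lower semi-continuous. For fixed $(q,z)$, the inner maximum is a constant plus $\lambda q\cdot k+H(k,z,q)$, so $\Theta$ is concave in $k$. Since $H$ is Lipschitz in $k$ on $K_2\times S\times\Pi$, for large $\lambda$ the difference quotients of $\Theta/\mu$ in each coordinate lie in the corresponding side of $\Pi_1$. This property is preserved by infima and averages.

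The choice $k'=k$ gives $\Theta\ge\lambda W-C$. For $q\in\partial W(k,z)$, the inner maximum equals $\lambda W(k,z)+H(k,z,q)$. Thus, Lemma \ref{L3} gives $R_\mu\Theta\le W$.

Let $\chi$ be a standard even mollifier in $k$ of radius $\lambda^{-1/2}$, and put $g_\lambda=R_\mu(\chi*\Theta)$ on $K_1\times S$. Then $g_\lambda$ is smooth and concave in $k$, and
\[g_\lambda\le\chi*W\le W,\qquad Dg_\lambda\in\Pi_1,\qquad|D^2g_\lambda|\le C\lambda^{1/2}.\]
If $x'_\lambda\to x'$ as $\lambda\to\infty$, the probability measures $\mu R_\mu(z'_\lambda,\cdot)$ converge weakly to the point mass at $z'$. Since $\Theta\ge\lambda W-C$ and $W$ is lower semi-continuous, $\liminf g_\lambda(x'_\lambda)\ge W(x')$.

Fix $x\in K\times S$ and put $p=Dg_\lambda(x)$. Let $v$ be a subgradient of $H(x,\cdot)$ at $p$, so that $|v|\le C$. For $y$ in the support of $\chi$, choose $k'=k-y+v/\lambda$ in the definition of $\Theta(x-y)$. Since $H(x,q)-q\cdot v\ge H(x,p)-p\cdot v$ and $H$ is uniformly continuous on $K_2\times S\times\Pi$,
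\[\Theta(x-y)\ge\lambda W(x-y+v/\lambda)+H(x,p)-p\cdot v-o(1).\]
Average over $y$, use $\chi*W\ge g_\lambda$, and expand $g_\lambda(x+v/\lambda)$. The second-order remainder contributes $O(\lambda^{-1/2})$. We obtain $\chi*\Theta\ge\lambda g_\lambda+H(\cdot,Dg_\lambda)-o(1)$, that is,
\begin{equation}\label{SM}
\mu g_\lambda-\chi*\Theta\le\rho g_\lambda-H(\cdot,Dg_\lambda)+o(1)
\end{equation}
uniformly on $K\times S$ as $\lambda\to\infty$.

\stp{3}{Test functions.}
Fix $\lambda$, and put $\Theta_m(k,z)=\min_{z'}\{\Theta(k,z')+m\operatorname{dist}(z,z')\}$. These functions are continuous and concave in $k$, and they increase to $\Theta$. Hence, $\psi_{\lambda,m}=R_\mu(\chi*\Theta_m)$ is a test function, with
\[\psi_{\lambda,m}\uparrow g_\lambda,\qquad D\psi_{\lambda,m}\in\Pi_1,\qquad\A\psi_{\lambda,m}=\mu\psi_{\lambda,m}-\chi*\Theta_m.\]
An increasing sequence of continuous functions satisfies the lower-limit condition of Step 1. This applies both to $\psi_{\lambda,m}$ and to $\chi*\Theta_m$.

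Let $x_{\lambda,m}$ maximize $G-\psi_{\lambda,m}$. By Step 1, along a subsequence in $m$, these points converge to a maximizer $x_\lambda$ of $G-g_\lambda$. Moreover, $G(x_{\lambda,m})\to G(x_\lambda)$, $D\psi_{\lambda,m}(x_{\lambda,m})\to Dg_\lambda(x_\lambda)$, and
\[\limsup_m\A\psi_{\lambda,m}(x_{\lambda,m})\le(\mu g_\lambda-\chi*\Theta)(x_\lambda).\]
Apply Step 1 again as $\lambda\to\infty$, with limit $W$. Along a subsequence, $x_\lambda$ converges to a maximizer $x$ of $G-W$, with $G(x_\lambda)\to G(x)$, $g_\lambda(x_\lambda)\to W(x)$ and $Dg_\lambda(x_\lambda)\to q\in\partial W(x)$. By (\ref{SM}), a diagonal sequence has all the required properties.
\end{proof}

\end{document}
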